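# Tractable Encodings for Preference Data: A Trichotomy for Learning with PSDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic sentential decision diagram (PSDD) over rankings can be learned efficiently when the space and the training examples have small sentential decision diagrams (SDDs) on one vtree. We ask for which kinds of preference data *some* Boolean encoding of rankings achieves this. We answer the question for every hereditary class of partial orders, allowing any one-to-one encoding and any redundant encoding that can express a roughly uniform distribution. For $n$ items, the optimal size is polynomial, $2^{\tilde\Theta(\sqrt n)}$, or $2^{\tilde\Theta(n)}$, and an explicit list of obstructions decides which. In particular, consider the choice of a best item from a set, the choice of a worst item, and the ranking of a subset. Any two of these data types share an encoding of polynomial size. All three together require size $2^{\tilde\Theta(\sqrt n)}$. The lower bounds are unconditional.

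## 1 Introduction

To learn a tractable model from incomplete data, one needs a tractable representation of the data as well. Choi, Van den Broeck and Darwiche [2015] gave a general framework for doing so. Objects are encoded by Boolean variables, the model is a PSDD [Kisa *et al.*, 2014], and each example is an SDD [Darwiche, 2011]. When these diagrams share a vtree, an iteration of EM takes time polynomial in their sizes. Their case study was preference learning, where one dataset may mix choices, ratings and rankings.

They encoded total rankings as permutation matrices, and their diagrams grew exponentially. For that encoding, no vtree avoids this growth [de Colnet, 2020]. The encoding, however, is a modeling decision. It is easy to find one that makes the space small, although the examples may then become large. This raises a question about the framework itself: *which preference data can it support under the best possible encoding?*

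We show that there are exactly three regimes. Five-star ratings with arbitrary missing entries have polynomial size, even over total rankings. So do rankings of arbitrary subsets. A dataset that mixes the two requires size exponential in about $\sqrt n$, and this size can be attained. Ratings on an unbounded scale require size exponential in about $n$. Thus mixing data types can itself cause intractability.

The main difficulty is that the variables of an arbitrary encoding need not refer to items or positions. We show that small diagrams force such a meaning on them. At some vtree node, after a little conditioning, each side nearly determines the locations of many items. An example that interleaves the two sides is then expensive.

We first state the trichotomy. We then give the encodings and the combinatorial classification, and follow them with the lower bounds. We close with related work.

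## 2 Representing Rankings and Examples

We write $x\succ y$ when item $x$ is ranked ahead of item $y$. An *example* is a strict partial order on some of the $n$ items, and it stands for the total rankings that extend it. A *data type* is a class of finite partial orders that is closed under isomorphism and induced suborders. The *width* of an order is the size of its largest antichain.

Four families of examples are familiar:

- A *chain* is a total order on a subset of the items.
- A *best choice* places one item above an antichain.
- A *worst choice* places one item below an antichain.
- A *partial ranking* arranges a subset of the items in tiers, each an antichain above the next.

Four more are defined on items $x_1,\dots,x_k,y_1,\dots,y_k$:

| Family | Relations |
|---|---|
| matching | $x_i\succ y_i$ |
| ladder | $x_i\succ y_j$ for $i\le j$ |
| best comb | a ladder, and $x_1\succ\dots\succ x_k$ |
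| worst comb | a ladder, and $y_1\succ\dots\succ y_k$ |

All SDDs are normalized for their vtree and need not be compressed. Size counts nodes and elements.

An *encoding* consists of an SDD $\Gamma$, whose models we call *codes*, and an arbitrary map from the codes onto the rankings. It is *fair* if some PSDD on $\Gamma$ gives every ranking probability at most $2^{\sqrt n}/n!$. Every one-to-one encoding is fair, since the uniform distribution on the models of an SDD is a PSDD.

An SDD *represents* an example if it has the vtree of $\Gamma$ and accepts a code exactly when the code's ranking extends the example. Its value on other assignments is arbitrary. For a data type $\mathcal D$, let $s_{\mathcal D}(n)$ be the least $s$ for which some fair encoding of size at most $s$ has representations of size at most $s$ for all examples in $\mathcal D$.

**Theorem 1.** *Every data type $\mathcal D$ falls into one of three regimes.*

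1. *Suppose that $\mathcal D$ contains one of the following collections: all matchings; all ladders; all partial rankings; all best combs and all worst choices; all worst combs and all best choices. Then*
$$n/(\log n)^{O(1)}\le \log s_{\mathcal D}(n)\le O(n).$$
2. *Otherwise, if $\mathcal D$ contains all chains, all best choices and all worst choices, then*
$$\sqrt n/(\log n)^{O(1)}\le \log s_{\mathcal D}(n)\le O(\sqrt n\log n).$$
3. *Otherwise, $s_{\mathcal D}(n)$ is bounded by a polynomial.*

The constants in the upper bounds may depend on $\mathcal D$. Logarithms are binary.

## 3 Compiling Examples

We describe each diagram as a deterministic automaton that reads the variables in a fixed order, with multi-valued variables written in binary. An automaton with $K$ states per step gives an SDD of size $K\cdot n^{O(1)}$ on a right-linear vtree.

A *semi-ladder* of length $h$ in a relation $\Pi$ is a sequence of pairs $(x_1,y_1),\dots,(x_h,y_h)\in\Pi$ such that $(x_j,y_i)\notin\Pi$ for $i<j$. Suppose that some items carry numbers from $\{1,\dots,n\}$. Let $\mathrm{lo}(y)$ be the largest number on a $\Pi$-predecessor of $y$, and let $\mathrm{hi}(x)$ be the smallest number on a $\Pi$-successor of $x$. The default values are $0$ and $\infty$.

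**Lemma 1.** *If semi-ladders in $\Pi$ have length at most $h$, then $\mathrm{lo}$ and $\mathrm{hi}$ each take at most $h$ non-default values. There are $n^{O(h)}$ possible pairs of functions $(\mathrm{lo},\mathrm{hi})$.*

*Proof.* List the numbered items by decreasing number. Keep an item if it is the first listed predecessor of some $y$. Read backwards, the kept items and their witnesses $y$ form a semi-ladder. These at most $h$ items and their numbers determine $\mathrm{lo}$. The argument for $\mathrm{hi}$ is symmetric. ∎

Call an item a *winner* of an example if it is above some other item.

**Lemma 2.** *There are three fair encodings with the following sizes, for both the space and the stated examples. Here $h$ and $w$ are constants.*

*(a) The insertion encoding has polynomial size when semi-ladders have length at most $h$.*

*(b) The race encoding has polynomial size when the winners have width at most $w$. It has size $2^{O(n)}$ for every example.*

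*(c) The tiered encoding has size $n^{O(\sqrt n)}$ for every example that is the union of a suborder $C$ of width at most $w$ and a relation $\Pi$ whose semi-ladders have length at most $h$.*

*Proof.* (a) The variable of item $z$ gives its position $p$ among items $1,\dots,z$. This encoding is one-to-one. The automaton numbers the items read so far by their current positions, and stores $\mathrm{lo}$ and $\mathrm{hi}$. It rejects unless $\mathrm{lo}(z)<p\le\mathrm{hi}(z)$. It then increments the stored positions that are at least $p$, and updates both functions for $z$. Lemma 1 bounds the number of states.

(b) There are $n^2$ rounds, each with one bit per item. The bits of the last round are fixed to 1, and all others are free. We read the bits round by round. An item *finishes* at its first 1, and items are ranked in the order in which they finish. Every ranking has a code.

Independent bits with suitable biases make the finishing rounds uniform. Each ranking then has probability at most $\binom{n^2+n-1}{n}n^{-2n}\le e/n!$, so the encoding is fair.

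The automaton stores the set of finished winners. Whenever it reads a 1 for an item, it checks that all predecessors of that item have finished. The stored set is closed under predecessors, so it is determined by an antichain. There are at most $(n+1)^w$ such sets, and never more than $2^n$.

(c) Fix $m=\lceil\sqrt n\rceil$ tiers with prescribed sizes, each at most $m$, that sum to $n$. The code first gives a tier label for each item. It then gives, for each tier, an insertion code of all $n$ items, which is used only to order that tier. Checking the tier sizes takes $n^{O(m)}$ states. Uniform codes give uniform rankings.

While reading labels, the automaton rejects any inversion of the example. It stores three things.

- It stores the labels read in $C$. By Dilworth's theorem, $C$ is a union of $w$ chains. Labels are monotone along each chain, which leaves $n^{O(wm)}$ possibilities.
- It stores $\mathrm{lo}$ and $\mathrm{hi}$ for $\Pi$, using the labels as numbers.
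- It stores every item read whose label attains $\mathrm{lo}$ at one of its $\Pi$-successors or $\mathrm{hi}$ at one of its $\Pi$-predecessors, together with that label. On a valid code there are at most $2hm$ such items, so the automaton may reject if there are more.

An item that leaves the last list never returns, because $\mathrm{lo}$ only increases and $\mathrm{hi}$ only decreases. The state can therefore be updated.

After all labels are read, any two comparable items in the same tier have both been stored. While reading the insertion code of a tier, the automaton tracks the positions of its at most $m$ stored items and checks their order. ∎

## 4 Classifying Data Types

We now match data types to encodings. In this section, "bounded" means bounded in terms of $\mathcal D$.

**Lemma 3.** *Suppose that $\mathcal D$ omits some matching.*

*(a) If it omits some worst choice, then the winners of its examples have bounded width.*

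*(b) If it omits some ladder and some comb of each kind, then in every semi-ladder of an example, both $\{x_i\}$ and $\{y_i\}$ have bounded width.*

*Proof.* (a) Take an antichain $x_1,\dots,x_N$ with $x_i\succ y_i$. Each $y_j$ is below a bounded number of the $x_i$. We can therefore select $\Omega(N)$ indices on which $x_i\succ y_j$ holds only for $i=j$. By transitivity, the selected items are distinct and have no further relations. They induce a matching, so $N$ is bounded.

(b) Suppose that many $x_i$ form an antichain, and keep only their indices. Transitivity excludes $y_i\succeq x_j$ for all $i,j$, and it excludes $y_j\succeq y_i$ for $i<j$. Each pair $i<j$ then has one of three patterns: neither $x_i\succ y_j$ nor $y_i\succ y_j$ holds, only the first holds, or both hold. Ramsey's theorem gives a large matching, ladder or worst comb, respectively. The argument for the $y_i$ is symmetric. ∎

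We also use a theorem of Chudnovsky and Seymour [2014]. Fix a disjoint union of cliques and a complete multipartite graph. Then every graph containing neither as an induced subgraph can be partitioned into a part of bounded clique number and a part of bounded independence number.

*Proof of the upper bounds in Theorem 1.* The first regime follows from Lemma 2(b).

In the second regime, $\mathcal D$ omits a matching, a ladder, a partial ranking, and a comb of each kind. An order whose comparability graph is complete multipartite is a partial ranking. Hence the theorem of Chudnovsky and Seymour divides each example into a part $C$ of bounded width and a part $R$ of bounded height.

Let $\Pi$ consist of the relations that involve $R$. In a semi-ladder of $\Pi$, either at least half the pairs have $x_i\in R$ or at least half have $y_i\in R$. Those pairs form a semi-ladder of the whole example. Their distinct endpoints in $R$ have bounded height and, by Lemma 3(b), bounded width. So their number is bounded, and Lemma 2(c) applies.

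In the third regime, $\mathcal D$ omits a matching and a ladder. If it omits a worst choice, Lemmas 3(a) and 2(b) apply. If it omits a best choice, we use the race encoding with the ranking reversed. Otherwise it omits a chain, and hence a comb of each kind. Lemma 3(b) then bounds the length of semi-ladders, and Lemma 2(a) applies. ∎

The lower bounds reduce to four cases.

**Theorem 2.** *Suppose that a fair encoding of size at most $s$ has representations of size at most $s$ for all examples in one of these lists:*

- *(I) chains, best choices and worst choices;*
- *(II) partial rankings;*
- *(III) induced suborders of best combs, and worst choices;*
- *(IV) matchings and chains.*

*Then $\log s\ge\sqrt n/(\log n)^{O(1)}$ in case I, and $\log s\ge n/(\log n)^{O(1)}$ in the other cases.*

This implies the lower bounds of Theorem 1. Two SDDs of size $s$ on one vtree have a conjunction of size $O(s^2)$ [Darwiche, 2011], and a chain is a conjunction of two matchings. A partial ranking with tiers $T_1,T_2,\dots$ is a conjunction of two induced suborders of ladders: one has $T_{2i-1}\succ T_{2j}$, and the other has $T_{2i}\succ T_{2j+1}$, for $i\le j$. Worst combs are handled by reversal.

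The next three sections prove Theorem 2. Note that lists I–III all include the chains and both kinds of choices.

## 5 Splitting an Arbitrary Encoding

Suppose that Theorem 2 fails. Increasing $s$ if necessary, we get a sequence of values of $n$ along which
$$L:=\log s=\begin{cases}\delta\sqrt n&\text{in case I},\\ \delta n&\text{otherwise,}\end{cases}\qquad n^{-1/4}\le\delta\le(\log n)^{-\omega(1)}.$$
A quantity is *small* if it is $O(\delta^c)$ for an absolute constant $c>0$. The symbol $\varepsilon$ denotes a small quantity that may change from line to line. Fixed roots and polylogarithmic multiples of small quantities are small. By Markov's inequality, a nonnegative variable with small mean is small except with small probability. We write $H$, $I$ and $D$ for entropy, mutual information and Kullback–Leibler divergence.

### 5.1 Rectangles

A vtree node $v$ divides a code into the part $X$ inside $v$ and the part $Y$ outside it. A *rectangle* is a product of a set of values of $X$ and a set of values of $Y$.

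A model of a normalized SDD selects one element at each decision node it visits, so it reaches exactly one node normalized for $v$. Replacing $X$ by another model of that node changes no selection outside $v$. Hence the models that reach a given node form a rectangle, and each example is partitioned into at most $s$ rectangles. We call the rectangles of $\Gamma$ its *contexts*. The PSDD $\mu$ that witnesses fairness is a product distribution on each context.

For any distribution on a rectangle of codes, and any partition $U$ of that rectangle into rectangles, we have $I(X;Y\mid U)\le I(X;Y)$ [Kaced *et al.*, 2018]. To see this, apply the chain rule over $U$ to the divergence from the product of the marginals. That product remains a product in each cell, and mutual information is the least divergence from any product. Consequently, if $U$ refines a variable $Z$, then
$$I(X;Y\mid Z)\le I(X;Y)+H(U\mid Z).\tag{1}$$

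### 5.2 Finding a Balanced Node

Let $\pi$ be the decoded ranking. We define a bit vector $b$ from it. In case IV, $b_i$ indicates that item $2i-1$ is ahead of item $2i$. In the other cases, $b_i$ indicates that item $i$ has position greater than $\lceil n/2\rceil$.

A *split* is a vtree node together with a distribution on a rectangle of codes such that:

1. $X$ and $Y$ are independent.
2. $H(\pi)\ge\log n!-\varepsilon n$.
3. There are predictors $f(X)$ and $g(Y)$ that, except with small probability, both agree with $b$ on at least 53% of the coordinates.

**Lemma 4.** *A split exists.*

*Proof.* Let $t=\lceil K(L+\sqrt n)\rceil$ for a large constant $K$. In case IV, put $b'=b$. Otherwise, fix an item $\sigma$ that has position $\lceil n/2\rceil$ with probability at least $1/n$, and let $b'_i$ indicate $\sigma\succ i$. In all cases $\mu(b'=b)\ge1/n$.

Draw a code $c$ from $\mu$ and a uniformly random set $T$ of $t$ coordinates. The value $b'_T(c)$ is described by at most two examples. At each vtree node $v$, intersect the rectangles that contain $c$ in $\Gamma$ and in these examples, and call the result $R_v$. Let $p_v$ and $q_v$ be the probabilities of its $X$-side and its $Y$-side, conditional on the context.

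With probability at least $1/(2n)$, we have $b'(c)=b(c)$ and the following properties.

- **At the root, $p_v\le2^{-t/3}$.** By fairness, it suffices that a uniform ranking produces $b'_T(c)$ with probability at most $2^{-0.4t}$. This is clear in case IV. Otherwise it holds whenever $T$ has at least $0.4t$ items on each side of $\sigma$.
- **Every PSDD parameter used by $c$ is at least $2^{-0.01t}$.** A parameter $\theta$ is used with probability at most $\theta$.
- **Every $R_v$ has measure at least $2^{-1.01t}$.** For each $T$ there are only $2^ts^{O(1)}$ candidate rectangles.
- **At every $v$, false agreement has probability at most $2^{-0.7t}$.** Here we resample one side of $c$ within its context. False agreement means that $b'$ is unchanged on $T$, but is unchanged on less than 55% of all coordinates. Averaged over $T$, this has probability at most $0.55^t\le2^{-0.86t}$.

Indeed, the reasons given show that each property excludes probability at most $s^{O(1)}2^{-\Omega(t)}$ from the event $b'=b$.

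Take a lowest node $v$ with $p_v\le2^{-t/3}$. By the second property it is not a leaf. Writing $v_1,v_2$ for its children, the PSDD product rule gives
$$p_v\ge2^{-0.01t}p_{v_1}p_{v_2}\ge2^{-0.68t}.$$
Also $q_v\ge\mu(R_v)/p_v\ge2^{-0.68t}$. So resampling either side preserves at least 55% of $b'(c)$ with probability at least $2^{-t}$.

By averaging, fix the node, the context, and resampled values $x'$ and $y'$. Put $f(X)=b'(X,y')$ and $g(Y)=b'(x',Y)$, extended arbitrarily where undefined. Both predictors agree with $b$ on at least 55% of the coordinates with $\mu$-probability at least $2^{-2t}/(2ns)\ge2^{-3t}$.

It remains to replace this rare event by a rectangle. Sample $t'=\lceil t\log n\rceil$ fresh coordinates and observe the order of the items involved. In case IV this reveals $b$ on the sample. Otherwise, estimate $b$ by cutting the sample at its median. For every code, Hoeffding's inequality shows that the resulting estimates of both agreement rates are within 1% of the truth, except with probability $2^{-\Omega(t')}$.

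Accept if both estimates are at least 54%, and call a code *bad* if one true rate is below 53%. For some sample,
$$\mu(\text{accept})-n\,\mu(\text{accept and bad})\ge2^{-3t-2}.$$
Given the observed order, acceptance is a condition on $X$ together with a condition on $Y$. The accepted codes therefore form at most $(2t')!\,s^2$ disjoint rectangles, each inside a context. One of these has measure $2^{-O(t\log^2n)}$ and a bad fraction of at most $1/n$. Condition $\mu$ on it. Since $t\log^2n\le\varepsilon n$, fairness gives the entropy bound. ∎

We will refine the split a few times. If $W$ is a rectangle partition with $H(W)\le\varepsilon n$, then a random cell of $W$ is again a split, except with small probability. By Markov's inequality, we may choose the cell so that any fixed number of nonnegative quantities with small averages remain small. We call this *passing to a cell*.

### 5.3 Measuring Positions

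This subsection concerns cases I–III. Choose $r=2^J$ with $L/\sqrt\delta\le r<2L/\sqrt\delta$, and let $k=\lceil\delta^{-1/4}\rceil$. Sample $rk-1$ items, and call every $k$-th one in their ranked order a *separator*. The *tier* $F_i\in\{0,\dots,r-1\}$ of item $i$ is the number of separators ahead of it.

For a fixed ranking, the gaps between sampled positions are exchangeable and negatively correlated. Each has variance at most its squared mean. Hence the tier sizes $N_a$ satisfy
$$\mathbb E\sum_a|N_a-n/r|=O(n/\sqrt k)\le\varepsilon n.$$
Fix a sample for which this bound holds. Its order, together with the rectangle of the corresponding chain, has entropy at most $rk\log n+L\le\varepsilon n$. We pass to a cell, in which the separators and their order are fixed.

The leading bit of $F_i$ now differs from $b_i$ with small probability, on average over $i$. At most $\prod_aN_a!$ rankings share a value of $F$, so Stirling's formula and continuity of entropy give
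$$H(F)\ge H(\pi)-\mathbb E\log\prod_aN_a!\ge n(J-\varepsilon).$$
These properties persist when we pass to further cells.

## 6 Assigning Items to Sides

Put $\tilde F_i=b_i$ in case IV, and $\tilde F_i=\min(F_i,r/2)$ otherwise. This section proves the following statement.

**Lemma 5.** *There are a split and disjoint sets $A,B$ of $\Omega(n)$ coordinates such that*
$$\sum_{i\in A}H(\tilde F_i\mid X)+\sum_{i\in B}H(\tilde F_i\mid Y)\le\varepsilon n.$$

### 6.1 Two Tools

We use the following identity, which holds for any function $G$ of $(X,Y)$:
$$I(X;Y\mid G)-I(X;Y)=H(G\mid X)+H(G\mid Y)-H(G).\tag{2}$$
The first tool passes from large examples to single coordinates.

**Lemma 6.** *Let $X,Y$ be independent, let $(G_a)$ be a finite family of functions of $(X,Y)$ with at most $n^2$ values each, and let $M>0$. There is a rectangle partition $W$ with $H(W)\le4M\log n$ such that, in each cell, every rectangle partition $U$ satisfies*
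$$\mathbb E_a\big[I(G_a;U\mid X)+I(G_a;U\mid Y)\big]\le H(U)/M.\tag{3}$$
*Moreover, let $T$ consist of $t$ independent uniform indices, and let $U_T$ be a rectangle partition that refines $G_T$. Then*
$$\mathbb E_a\,I(X;Y\mid G_a,W)\le\mathbb E_T\big[H(U_T\mid G_T)/t+H(U_T)/M\big].\tag{4}$$

*Proof.* Choose $W$ to minimize
$$\mathbb E_a[H(G_a\mid X,W)+H(G_a\mid Y,W)]+H(W)/M.$$
Comparison with the trivial partition bounds $H(W)$. Comparison with a refinement of one cell gives (3).

By the chain rule,
$$\mathbb E_TH(G_T\mid X,W)\ge t\,\mathbb E_{T,a}H(G_a\mid X,W,U_T),$$
and likewise for $Y$. Also $\mathbb E_TH(G_T\mid W)\le t\,\mathbb E_aH(G_a\mid W)$. With (2) and (3), this yields
$$\mathbb E_TI(X;Y\mid G_T,W)\ge t\big(\mathbb E_aI(X;Y\mid G_a,W)-\mathbb E_TH(U_T)/M\big).$$
By (1), the left side is at most $\mathbb E_TH(U_T\mid G_T)$. ∎

For the second tool, say that $X$ *owns* a bit $z$ with error $e$ if $H(z\mid X)+I(z;Y)\le e$. Ownership by $Y$ is defined symmetrically.

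**Lemma 7.** *Let $z$ be a bit determined by $(X,Y)$, and put $\eta=I(X;Y)+I(X;Y\mid z)$. Then one side owns $z$ with error $O(\eta^{1/8})$.*

*Proof.* We may assume that $z$ is not constant. Let $\xi$ indicate $\mathbb E[z\mid X]>\mathbb Ez$, and let $\zeta$ indicate $\mathbb E[z\mid Y]>\mathbb Ez$. The law of total covariance gives
$$\mathrm{Cov}(\xi,\zeta)=\mathbb E\,\mathrm{Cov}(\xi,\zeta\mid z)+\mathrm{Cov}(\xi,z)\,\mathrm{Cov}(\zeta,z)/\mathrm{Var}(z).$$
By Pinsker's inequality, the left side and the first term on the right are $O(\sqrt\eta)$. So one covariance in the last term is $O(\eta^{1/4})$. Say it is
$$\mathrm{Cov}(\zeta,z)=\tfrac12\,\mathbb E\big|\mathbb E[z\mid Y]-\mathbb Ez\big|.$$
The binary entropy function changes by at most $2\sqrt d$ over an interval of length $d$. Hence $I(z;Y)=O(\eta^{1/8})$. By (2), $H(z\mid X)\le I(z;Y)+\eta$. ∎

### 6.2 Two-Sided Constraints

Write a tier $u$ in binary as $u_1\cdots u_J$, with the leading bit first. The *test bits* at a prefix $u_1\cdots u_j$, for $0\le j<J$, are $u_{j+1}$ and, if $j\le J-2$, also $u_{j+1}\vee u_{j+2}$ and $u_{j+1}\wedge u_{j+2}$. Let $\Phi$ consist of the maps that return the prefix of a given length, either alone or with one test bit. Each of these $O(J)$ maps divides the tiers into intervals.

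We apply Lemma 6 to the following families.

| Case | Family | Examples needed to describe a value of $G_T$ |
|---|---|---|
| I | $\varphi(F_i)$ for $\varphi\in\Phi$ | two choices per separator |
| II | $\varphi(F_i)$ for $\varphi\in\Phi$ | one partial ranking per $\varphi$ |
| III | leading bit of $F_i$ | two choices at the middle separator |
| IV | $b_i$ | one matching |

In case II, the partial ranking alternates between sets of items and the separators between them. Sampled items have constant tiers and can be ignored.

Let $U_T$ reveal $G_T$ and the rectangles of these examples. In every case $H(U_T\mid G_T)=O(\delta n\log n)$. In case I this holds because $rL=O(\delta^{3/2}n)$, which is the source of the square root in the theorem.

Take $t=\lceil\delta^{1/2}n\rceil$ and $M=\delta^{1/4}n$. The right side of (4) is small, and we pass to a cell. For all but a small fraction of coordinates $i$, two things now hold. First, $F_i$ (or $b_i$ in case IV) has entropy within $\varepsilon$ of the maximum. Second, $I(X;Y\mid G)$ is small for every member $G$ of the family that belongs to $i$.

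In cases III and IV, Lemma 7 gives the single bit of each such coordinate an owner with small error. In cases I and II, we claim that one side nearly determines all of $u=F_i$.

Apply Lemma 7 to each test bit, conditional on its prefix. Call a prefix *good* if all its test bits have owners with small error, and its next two bits (or its one remaining bit) are within small distance of uniform. A random prefix of each length is good except with small probability. Since $J\le\log n$, all prefixes of $u$ are good simultaneously, except with small probability.

At a good prefix, all test bits have the same owner. For if $X$ owns $z=u_{j+1}$ and $Y$ owns another test bit $z'$, then
$$I(z;z')\le H(z\mid X)+I(z';X)\le\varepsilon,$$
whereas $I(z;z')>0.3$ for uniform bits.

A good child of a good prefix also has this owner. Indeed, $u_{j+2}$ equals the disjunction test when $u_{j+1}=0$, and it equals the conjunction test when $u_{j+1}=1$. So the parent's owner nearly determines $u_{j+2}$ at the child. A nearly uniform bit that one side nearly determines cannot be owned by the other.

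Thus, if $X$ is the owner at the empty prefix, then
$$H(u\mid X)=\sum_jH(u_{j+1}\mid X,u_1\cdots u_j)\le\varepsilon.$$
This proves the claim.

In all four cases, let $A$ and $B$ be the coordinates assigned to $X$ and to $Y$. For $i\in A$, the bit $b_i$ is nearly uniform and nearly independent of $Y$, apart from a small total error. So $g(Y)$ predicts it with probability at most $1/2+\varepsilon$. Since $g$ achieves $53\%-\varepsilon$ overall, $B$ contains at least 5% of the coordinates. By symmetry, so does $A$. This proves Lemma 5 except in case III.

### 6.3 One-Sided Constraints

In case III, we know only that $X$ nearly determines the leading bit of $F_i$ for $i\in A$. A comb bounds each of its items $y_j$ from one side only. We therefore let $X$ place that bound at its own guess of the tier.

First apply Lemma 6 to the family $(F_i)$ with $M=\delta^{1/4}n$, and pass to a cell, so that (3) holds for this family. This is our final split.

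Let $Y'$ be an independent copy of $Y$, and put $X'=(X,Y')$ and $\hat F=F(X,Y')$. Write
$$\hat F_i=\tau_i+\Lambda_i\,r/2,\qquad 0\le\tau_i<r/2,\quad\Lambda_i\in\{0,1\}.$$
For $i\in A$, let $S_i$ be the event $F_i>\tau_i$, and let $G_i=(\tau_i,\min(F_i,\tau_i+1))$.

Let $T$ consist of $t=\lceil\delta^{3/4}n\rceil$ random indices from $A$. Reveal $\tau_T$ and which events $S_i$ hold for $i\in T$. Also reveal the joint order of the separators and the items of $T$ for which $S_i$ fails. Given $\tau_T$, this outcome is described by a chain, with each remaining item of $T$ placed below a separator. That is an induced suborder of a best comb. Revealing its rectangle as well gives a rectangle partition $U_T$ for $(X',Y)$ that refines $G_T$.

Given $G_T$, only the rectangle and the order within tiers are unknown. On average, all but a small fraction of items lie in tiers of size at most $2n/r$. So an entry of $T$ shares its tier with a different item of $T$ with probability at most $\varepsilon+O(t/r)$, which is small. Hence
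$$\mathbb E_TH(U_T\mid G_T)\le L+\varepsilon t\log n\le\varepsilon t.$$
Lemma 6 with $M=\delta^{1/2}n$ now gives a partition $W$ of entropy $O(\delta^{1/2}n\log n)$ for which $I(X';Y\mid G_i,W)$ is small on average.

Condition on $(W,\tau_i)$, which leaves $X'$ and $Y$ independent. Except with small probability over $i\in A$ and this value, three facts hold.

- We have $\Pr(\Lambda_i=1)\ge1/4$. This is because $\hat F$ has the law of $F$, and $H(W)\le\varepsilon n$.
- The event that $\Lambda_i=1$ and $S_i$ fails has small probability. This is because $X$ nearly determines the leading bit, so $F_i$ and $\hat F_i$ almost always share it.
- Conditional on $S_i$, the information between $X'$ and $Y$ is small. This is because $S_i$ is a single value of $G_i$ and has probability at least $1/5$.

By the first two facts, the law of $Y$ given $S_i$ and $\Lambda_i=1$ is close in total variation to the law of $Y$. By the third fact and Pinsker's inequality, the same then holds for the law of $Y$ given $S_i$, and on average for its law given $S_i$ and $X'$. The last distance is exactly $1-q$, where $q=\Pr(S_i\mid X')$. Therefore $\mathbb E[q(1-q)]$ is small.

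Removing the conditioning, we find that $H(\mathbf 1_{S_i}\mid X',W)$ is small on average over $i$. For each value of $Y'$, the partition $W$ is a rectangle partition for $(X,Y)$. So (3) for the family $(F_i)$ shows that $I(F_i;W\mid X')$ is small on average. Hence $H(\mathbf 1_{S_i}\mid X')$ is small on average as well.

Now let $u,u',\hat u$ be copies of $\tilde F_i$ that are independent given $X$, with $\hat u$ computed from $Y'$. If $u'\le\hat u<u$, then $\hat u=\tau_i$, and the other two copies disagree about $S_i$. So
$$e(X)=\Pr(u'\le\hat u<u\mid X)$$
is small on average.

For any threshold $\theta$ with $a=\Pr(u\le\theta\mid X)$, we have $e(X)\ge a^2(1-a)/2$. Apply this at a conditional median of $u$ and at the integer below it. We find that $u$ differs from this median with conditional probability at most $8e(X)+2\sqrt{e(X)}$. By Fano's inequality, $H(\tilde F_i\mid X)$ is small on average over $A$.

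The symmetric argument in the same split handles $B$. This completes the proof of Lemma 5. ∎

## 7 Constructing Hard Examples

We finish by comparing items of $A$ with items of $B$. Each comparison creates a constant amount of dependence between the sides. The next lemma shows that these amounts add up.

**Lemma 8.** *Let $\lambda$ be a distribution of three bits $(\alpha,\beta,\gamma)$ with $I(\alpha;\beta\mid\gamma)>0$. There is a constant $c>0$ such that, under any distribution $P$ of $m$ such triples,*
$$I(\boldsymbol\alpha;\boldsymbol\beta\mid\boldsymbol\gamma)\ge cm-3D(P\,\|\,\lambda^m).$$

*Proof.* Let $\lambda'=\lambda(\alpha,\gamma)\lambda(\beta,\gamma)/\lambda(\gamma)$, which is a distribution different from $\lambda$. Put $d=D(P\|\lambda^m)$. Expanding the logarithms gives
$$D(P\|\lambda'^m)=I(\boldsymbol\alpha;\boldsymbol\beta\mid\boldsymbol\gamma)+d_{\alpha\gamma}+d_{\beta\gamma}-d_\gamma.$$
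The last three terms are divergences between marginals of $P$ and $\lambda^m$, so each lies in $[0,d]$. By Jensen's inequality,
$$D(P\|\lambda'^m)+d\ge-2m\log\sum\sqrt{\lambda\lambda'},$$
and the sum is less than 1. ∎

*Proof of Theorem 2.* Take the split from Lemma 5.

**Case IV.** Match $m=\Omega(n)$ item pairs $(x,x')$ from $A$ with item pairs $(y,y')$ from $B$. For each match, let $\alpha$, $\beta$ and $\gamma$ indicate $x\succ x'$, $y\succ y'$ and $x'\succ y$.

For a uniform ranking, these triples are independent. Given $\gamma=1$, the events $\alpha=1$ and $\beta=1$ each have probability $1/3$, while their conjunction has probability $1/12$. Since $H(\pi)\ge\log n!-\varepsilon n$, Lemma 8 gives $I(\boldsymbol\alpha;\boldsymbol\beta\mid\boldsymbol\gamma)=\Omega(n)$.

But each value of $\boldsymbol\gamma$ is a matching. By (1) and Lemma 5,
$$I(\boldsymbol\alpha;\boldsymbol\beta\mid\boldsymbol\gamma)\le I(X;Y\mid\boldsymbol\gamma)+H(\boldsymbol\alpha\mid X)+H(\boldsymbol\beta\mid Y)\le L+\varepsilon n,$$
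a contradiction.

**Cases I–III.** Form $\Omega(n/r)$ disjoint pools, each with $r$ items of $A$ and $r$ items of $B$. Divergence from the uniform distribution is superadditive over pools. So in some pool the tiers have divergence at most $\varepsilon r$ from uniform, and the conditional entropies of Lemma 5 sum to at most $\varepsilon r$.

Let $G=(G_A,G_B)$ record $\tilde F_i$ for every item in this pool, with the second-lowest bit erased. Then
$$I(X;Y\mid G)\le I(X,G_A;Y,G_B)\le H(G_A\mid X)+H(G_B\mid Y)\le\varepsilon r.$$

Divide the tiers below $r/2$ into $r/8$ groups $\{4j,\dots,4j+3\}$. Call a group *useful* if it has a pool item of $A$ in an even tier and a pool item of $B$ in an odd tier. Using only $G$, select one such pair from each useful group. Let $m(G)$ be the number of pairs.

Under uniform tiers, each group is useful with probability at least $(1-e^{-2})^2>0.7$. By the bounded differences inequality, $m(G)\ge r/16$ except with probability $2^{-\Omega(r)}$. Since the actual tiers have divergence at most $\varepsilon r$ from uniform, it follows that $\mathbb E\,m(G)=\Omega(r)$.

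The two items of a selected pair have tiers $4j+2\alpha$ and $4j+2\beta+1$, where $\alpha$ and $\beta$ are the erased bits. The item of $B$ is ahead exactly when $\gamma=\alpha\wedge\neg\beta$ holds. For uniform $\alpha$ and $\beta$, we have $I(\alpha;\beta\mid\gamma)>0$. By the chain rule, the selected erased bits given $G$ have expected divergence at most $\varepsilon r$ from uniform. Lemma 8 therefore gives
$$I(\boldsymbol\alpha;\boldsymbol\beta\mid\boldsymbol\gamma,G)=\Omega(r).$$

On the other hand, given $G$, the vector $\boldsymbol\gamma$ is equivalent to the order of the selected items, and this order is a single chain. Applying (1) for each value of $G$ yields
$$I(\boldsymbol\alpha;\boldsymbol\beta\mid\boldsymbol\gamma,G)\le I(X;Y\mid G)+L+H(\boldsymbol\alpha\mid X,G)+H(\boldsymbol\beta\mid Y,G)\le\varepsilon r,$$
because $L\le\sqrt\delta\,r$. This contradiction proves Theorem 2, and with it Theorem 1. ∎

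## 8 Conclusion and Related Work

We have classified preference data by the size of its best SDD encoding. The insertion encoding handles both kinds of choices and all ratings on a fixed scale. The race encoding handles chains with best choices, and its reversal handles chains with worst choices. For each of these data types, an EM iteration of Choi *et al.* [2015] takes polynomial time.

For the mixture of chains and both choices, the obstacle is the shared vtree. Read round by round, the race variables give small diagrams for chains. Read item by item, they give small diagrams for both choices. Theorem 1 shows that no fair encoding reconciles the two.

The classification leaves polylogarithmic gaps in the exponents, and it does not cover redundant encodings that are not fair. It concerns exact representations, and says nothing about how well a small PSDD fits a given dataset.

Earlier tractability results fix a family of models. Huang *et al.* [2012] show that partial rankings of all items are exactly the observations that decompose under every riffle-independent hierarchy. For the repeated insertion model [Doignon *et al.*, 2004], Kenig *et al.* [2018] compute probabilities of partial orders in time governed by their cover width. Ping *et al.* [2020] answer queries on that model by tracking extreme positions of sets of items, and Lemma 2(a) follows this idea. The race encoding discretizes the familiar exponential race behind Luce's model [Yellott, 1977]. The first stage of the tiered encoding is the partial ranking space of Choi *et al.* [2015]. Semi-ladders were used algorithmically by Fabiański *et al.* [2019].

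The closest earlier lower bounds fix the variables and their meaning. They include the bound for permutation matrices [de Colnet, 2020], and bounds for families of formulas that cannot all be small on one vtree [Beame and Liew, 2015; Bova and Szeider, 2017]. Theorem 1 also optimizes over the encoding, and to our knowledge it is the first classification of preference data that does so.

Our proof starts from the standard connection between circuits and rectangles [Pipatsrisawat and Darwiche, 2010; Bova *et al.*, 2016]. Lemma 6 combines a direct-sum argument from information complexity [Bar-Yossef *et al.*, 2004] with conditioning in the style of correlation rounding [Raghavendra and Tan, 2012].

## References

[Bar-Yossef *et al.*, 2004] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[Beame and Liew, 2015] P. Beame and V. Liew. New limits for knowledge compilation and applications to exact model counting. In *UAI*, 2015.

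[Bova and Szeider, 2017] S. Bova and S. Szeider. Circuit treewidth, sentential decision, and query compilation. In *PODS*, 2017.

[Bova *et al.*, 2016] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. In *IJCAI*, 2016.

[Choi *et al.*, 2015] A. Choi, G. Van den Broeck, and A. Darwiche. Tractable learning for structured probability spaces: A case study in learning preference distributions. In *IJCAI*, 2015.

[Chudnovsky and Seymour, 2014] M. Chudnovsky and P. Seymour. Extending the Gyárfás–Sumner conjecture. *Journal of Combinatorial Theory B*, 105:11–16, 2014.

[Darwiche, 2011] A. Darwiche. SDD: A new canonical representation of propositional knowledge bases. In *IJCAI*, 2011.

[de Colnet, 2020] A. de Colnet. A lower bound on DNNF encodings of pseudo-Boolean constraints. In *SAT*, 2020.

[Doignon *et al.*, 2004] J. Doignon, A. Pekeč, and M. Regenwetter. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika*, 2004.

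[Fabiański *et al.*, 2019] G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive algorithms for domination and independence. In *STACS*, 2019.

[Huang *et al.*, 2012] J. Huang, A. Kapoor, and C. Guestrin. Riffled independence for efficient inference with partial rankings. *JAIR*, 2012.

[Kaced *et al.*, 2018] T. Kaced, A. Romashchenko, and N. Vereshchagin. A conditional information inequality and its combinatorial applications. *IEEE Transactions on Information Theory*, 2018.

[Kenig *et al.*, 2018] B. Kenig, L. Ilijasić, H. Ping, B. Kimelfeld, and J. Stoyanovich. Probabilistic inference over repeated insertion models. In *AAAI*, 2018.

[Kisa *et al.*, 2014] D. Kisa, G. Van den Broeck, A. Choi, and A. Darwiche. Probabilistic sentential decision diagrams. In *KR*, 2014.

[Ping *et al.*, 2020] H. Ping, J. Stoyanovich, and B. Kimelfeld. Supporting hard queries over probabilistic preferences. *PVLDB*, 2020.

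[Pipatsrisawat and Darwiche, 2010] T. Pipatsrisawat and A. Darwiche. A lower bound on the size of decomposable negation normal form. In *AAAI*, 2010.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[Yellott, 1977] J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 1977.
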